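# Undamped Stochastic Anderson Mixing under High-Dimensional Noise: A Riccati Schedule and Its Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Without noise, Anderson mixing on a quadratic is essentially GMRES. We ask what it becomes at the opposite extreme, when the gradients are dominated by high-dimensional noise. We answer this for the Stochastic Anderson Mixing (SAM) method of Wei, Bao and Liu, run without damping, with mixing parameter $\beta$ and regularization $C\beta^{-2}$. When the stochastic gradients are orthogonal, full-memory SAM is exactly SGD, and its learning rates solve a scalar Riccati recursion. For gradients of equal length, the rate behaves like $\beta/((1-C)k)$ if $C<1$ and like $\beta/\sqrt{2k}$ if $C=1$. If $C>1$, it tends to $\beta(1-1/C)$. We prove that this description survives approximate orthogonality and a sliding window, uniformly in time when $C>1$. In that phase, undamped SAM attains the SGD rate on noise-dominated nonconvex problems down to a gradient norm $\tilde O(\sigma/D)$, where $\sigma$ is the size of the noise and $D$ its effective dimension. A convex example shows that this floor is sharp up to logarithms.

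## 1 Introduction

Many learning tasks take the form
$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi[f_\xi(x)],$$
where $f$ is smooth, possibly nonconvex, and accessible only through stochastic gradients. The standard method is stochastic gradient descent (SGD) [10]. After $N$ steps with noise of size $\sigma$, it reaches a mean squared gradient norm of order $\sigma/\sqrt N$ [4].

Anderson mixing (AM) [1] combines past iterates with weights obtained from a least-squares problem. Its usual justification is that it reproduces GMRES on linear problems [14]. Wei, Bao and Liu [15] adapted it to stochastic optimization by adding a damping parameter $\alpha_k$ and a penalty, with weight $\delta_k$, on the length of the extrapolation. They proved that the resulting method, SAM, converges if $\alpha_k\le\beta_k^{1/2}$ and $\delta_k\ge C\beta_k^{-2}$, among other conditions. Here $\beta_k$ is the mixing parameter and $C>0$ is arbitrary.

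That analysis treats the extrapolation as an error which damping keeps small. At $\alpha_k=1$, the starting value in their experiments, their Lemma 2 leaves an error of order $\sigma^2$ in the squared gradient norm. This says nothing once the gradient is smaller than the noise. The GMRES picture does not apply there either, because differences of stochastic gradients then consist mostly of noise. We therefore ask:

> What does undamped SAM compute when its history is dominated by noise?

In high dimension this question has an explicit answer. Our contributions are as follows.

1. We solve SAM exactly for orthogonal residuals. All historical terms cancel, and what remains is SGD with a Riccati schedule. The constant $C$ has the critical value $1$, which separates a $1/k$ schedule from a constant one. (See Theorem 1.)
2. We prove that the solution is stable under approximate orthogonality and truncation of the history. For $C>1$, the bounds do not deteriorate with the number of iterations. (See Theorem 2.)
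3. For $C>1$ and noise of effective dimension $D$, we reduce the error of undamped SAM from $\sigma^2$ to $\tilde O(\sigma^2/D^2)$, at a fixed batch size. We also prove a lower bound of order $\sigma^2/D^2$. (See Theorems 3 and 4.)

## 2 Methodology

### 2.1 SAM without damping

Let the residual $r_k$ be the negative stochastic gradient at $x_k$. Write $\Delta x_j=x_{j+1}-x_j$ and $\Delta r_j=r_{j+1}-r_j$. For a memory length $m\ge1$, put
$$J_k=\{\max(0,k-m),\dots,k-1\},\qquad X_k=[\Delta x_j]_{j\in J_k},\qquad R_k=[\Delta r_j]_{j\in J_k}.$$
SAM [15] starts with $x_1=x_0+\beta_0r_0$ and continues with
$$\Gamma_k\in\arg\min_\Gamma\ \|r_k-R_k\Gamma\|^2+\delta_k\|X_k\Gamma\|^2,\tag{1}$$
$$x_{k+1}=x_k+\beta_kr_k-\alpha_k(X_k+\beta_kR_k)\Gamma_k.$$
By *undamped SAM* we mean the choice $\alpha_k=1$, $\beta_k=\beta>0$, $\delta_k=C\beta^{-2}$, with $C\ge0$. The case $C=0$ is classical AM. The update is $x_{k+1}=x_k+H_kr_k$, where
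$$H_k=\beta I-(X_k+\beta R_k)Z_k^\dagger R_k^{\mathrm T},\qquad Z_k=R_k^{\mathrm T}R_k+C\beta^{-2}X_k^{\mathrm T}X_k .$$

**Positive definiteness.** Algorithm 1 of [15] has a safeguard that reduces $\alpha_k$ unless
$$u^{\mathrm T}H_ku\ge\beta\mu\|u\|^2\quad\text{for all }u,\tag{2}$$
where $\mu>0$ is a small constant. We will show that (2) holds automatically in our regime, so the safeguard does not intervene.

### 2.2 The Riccati schedule

Define
$$\eta_0=1,\qquad \eta_{k+1}=F(\eta_k),\qquad F(t)=\frac{t+Ct^2}{1+t+Ct^2}.\tag{3}$$

**Remark 1.** To see where (3) comes from, suppose that the residuals are orthonormal and that $\Delta x_j=\beta\eta_jr_j$ for $j<k$. Write $r_k-R_k\Gamma=\sum_jw_jr_j$, so that $\sum_jw_j=1$. With full memory, the objective in (1) is
$$\sum_{j\le k}w_j^2+C\sum_{j<k}\eta_j^2\Big(\sum_{i\le j}w_i\Big)^2 .$$
This is the mean squared error in estimating the current position of a random walk from observations with unit noise, when the increments have variances $C\eta_j^2$. The optimal weights are those of the Kalman filter [5, 7]. SAM adds a feedback loop: the filter gain becomes the next learning rate, and that rate sets the next increment variance.

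## 3 Theory

All proofs are in the Appendix. The letters $K$ and $c$ denote large and small positive constants that depend only on $C$. We consider the iterations $k=0,\dots,N-1$. Theorems 1 and 2 are deterministic statements about arbitrary residual sequences. The stochastic results use two assumptions.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, $\|\nabla f\|\le G$, and $\Delta_f:=f(x_0)-\inf f<\infty$.

**Assumption 2.** We have $r_k=-\nabla f(x_k)+\epsilon_k$. Conditionally on $r_0,\dots,r_{k-1}$, for all $u\in\mathbb R^d$ and $t>0$,
$$\mathbb E\,e^{\langle u,\epsilon_k\rangle}\le e^{\tau^2\|u\|^2/2},\qquad \mathbb P\big(\,|\|\epsilon_k\|-\sigma|>t\tau\big)\le2e^{-t^2/2}.$$

We call $D=\sigma^2/\tau^2$ the *effective dimension*. For example, Gaussian noise with covariance $\Sigma$ satisfies Assumption 2 with $\tau^2=\|\Sigma\|$ and $\sigma=\mathbb E\|\epsilon_k\|$. In that case $D$ is within $1$ of $\operatorname{tr}\Sigma/\|\Sigma\|$. For a failure probability $p\in(0,1)$, we write $\lambda=\sqrt{2\log(8N^2/p)}$.

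### 3.1 Reduction to SGD

**Theorem 1.** Let $m\ge N$, and let $r_0,\dots,r_{N-1}$ be nonzero and pairwise orthogonal. Then undamped SAM satisfies $x_{k+1}=x_k+\beta\theta_kr_k$, where $\theta_0=1$ and
$$\theta_k=\frac{P_k}{P_k+\|r_k\|^2},\qquad P_{k}=\theta_{k-1}(1+C\theta_{k-1})\|r_{k-1}\|^2\qquad(k\ge1).$$
If the residuals have equal length, then $\theta_k=\eta_k$. The sequence $\eta_k$ decreases, and as $k\to\infty$,
$$\eta_k\sim\begin{cases}\dfrac1{(1-C)k},&0\le C<1,\\[2mm] \dfrac1{\sqrt{2k}},&C=1,\\[2mm] 1-\dfrac1C,&C>1.\end{cases}\tag{4}$$

For $C=0$ we get $\eta_k=1/(k+1)$. Thus classical AM, which is GMRES on a noiseless quadratic, is the Robbins–Monro method on orthonormal residuals.

We now allow correlations and a finite window. Set $\eta=\eta_N$ and $h=\eta^2/(32m)$. Let $\iota=e^{-m\eta/4}$ if $m<N$, and $\iota=0$ otherwise. Given $\sigma>0$, define
$$\rho_k=\iota+\max_{i\le j\le k}e^{-h(k-j)}\Big|\frac{\langle r_i,r_j\rangle}{\sigma^2}-\mathbf 1_{i=j}\Big|,\qquad \omega_k=\iota+\max_{i<j\le k}e^{-h(k-j)}\frac{|\langle r_i,r_j\rangle|}{\sigma^2},$$
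where an empty maximum is $0$. The quantity $\omega_k$ measures truncation and recent correlations. The larger quantity $\rho_k$ also measures fluctuations in length.

**Theorem 2.** Let $C\ge0$, and suppose that $m\rho_k\le c\eta^7$ for all $k<N$. Then, for all $k<N$,
$$x_{k+1}=x_k+\beta\theta_kr_k+\beta\sum_{j\le k}a_{kj}r_j,$$
with coefficients satisfying
$$|\theta_k-\eta_k|\le\frac{K\sqrt m\,\rho_k}{\eta^5},\qquad \sum_{j\le k}e^{h(k-j)}|a_{kj}|\le\frac{Km\,\omega_k}{\eta^4}.$$
For $k\ge1$ we have $\theta_k=P_k/(P_k+\|r_k\|^2)$, where $P_k>0$ is determined by $r_0,\dots,r_{k-1}$. Moreover, (2) holds with $\mu=\eta/4$.

Under Assumptions 1 and 2, if $G+\tau\lambda\le\sigma$, then with probability at least $1-p$,
$$\rho_k\le3\big(G/\sigma+\lambda/\sqrt D\big)+\iota\qquad\text{for all }k<N$$
(Lemma 4). Hence all three phases in (4) occur in stochastic runs on general objectives. For $C\le1$, full memory gives horizons polynomial in $(G/\sigma+\lambda/\sqrt D)^{-1}$. For $C>1$ we have
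$$\eta\ge\eta_\infty:=1-1/C,$$
so the powers of $\eta$ in Theorem 2 are bounded independently of $N$.

### 3.2 Convergence and complexity

**Theorem 3.** Let $C>1$, and let Assumptions 1 and 2 hold. Put $\varepsilon=\lambda/\sqrt D+e^{-m\eta_\infty/4}$, and suppose that
$$m^2\,(G/\sigma+\varepsilon)\le c.\tag{5}$$
Then for every $\beta>0$, with probability at least $1-p$, undamped SAM satisfies
$$\frac1N\sum_{k<N}\|\nabla f(x_k)\|^2\le K\Big(\frac{\Delta_f}{\beta N}+L\beta\sigma^2+\frac{\lambda^2\sigma^2}{D}\Big(\frac1N+m^2\varepsilon^2\Big)\Big).$$

Take $m=\lceil4\eta_\infty^{-1}\log D\rceil$ and $\beta=\sqrt{\Delta_f/(L\sigma^2N)}$. The bound becomes
$$K\Big(\sigma\sqrt{\frac{L\Delta_f}{N}}+\frac{\lambda^2\sigma^2}{DN}+\frac{\sigma^2\lambda^4\log^2D}{D^2}\Big).\tag{6}$$
The first term is the rate of SGD. For large $D$, condition (5) allows $G$ up to order $\sigma/\log^2D$, and $\log(N/p)$ up to order $D/\log^4D$.

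The last term of (6) does not decay with $N$. The next theorem shows that it is a real bias of the method.

**Theorem 4.** Let $C>1$ and $b=\frac{C-1}{C(C+2)}$, and suppose that $4\eta_\infty^{-1}\log D\le m\le c\sqrt D$. For all $L,\sigma,\beta>0$ and every $N$, there are a convex $f$, a starting point and i.i.d. noise, in dimension $d=O(D^2\log 2N)$, such that:

- Assumptions 1 and 2 hold with $G=b\sigma/D$ and $\Delta_f\le G^2/L+3\beta\sigma^2/D$;
- with probability at least $1/2$, undamped SAM satisfies (2) with $\mu=\eta_\infty/4$ throughout, and
$$\|\nabla f(x_k)\|=b\sigma/D\qquad\text{for every }k\le N.$$

**Remark 2.** The bias comes from the factor $P_k/(P_k+\|r_k\|^2)$, which gives less weight to longer residuals. Lengths fluctuate by a relative amount $D^{-1/2}$. They can be correlated with a single coordinate of the noise, which has size $\sigma D^{-1/2}$. The product is $\sigma/D$. In particular, the safeguard (2) alone cannot replace damping in a dimension-free convergence guarantee at a fixed batch size.

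## 4 Relation to reported experiments

We ran no new experiments. The implementation in [15] uses moving averages and a data-dependent $\delta_k$, so our theorems do not apply to it literally. We record two heuristic comparisons.

First, [15] reports that the positive-definiteness test seldom fails on ResNet20 with small batches, although it fails often on MNIST with very large batches. Theorem 2 suggests that noise itself keeps $H_k$ positive definite.

Second, their AdaSAM variant essentially takes $\delta_k=c_1\|r_k\|^2/\|\Delta x_{k-1}\|^2$. At a constant learning rate $\beta\bar\eta$, this means $C=c_1/\bar\eta^2$. Consistency with $\bar\eta=1-1/C$ then requires $\bar\eta^2=c_1(1-\bar\eta)$. The default $c_1=10^{-2}$ gives $\bar\eta\approx0.095$ and $C\approx1.1$, just above the transition. We have not proved that AdaSAM approaches this state.

## 5 Related work

The closest work is [15]. Its successors [16, 17] give stochastic guarantees for modified updates with less memory. Qu, Bian and Chen [8] treat stochastic variational inequalities with depth-one AM, using safeguards and growing batches. Toth et al. [13] prove local improvement under inaccurate function evaluations, and Lupo Pasini et al. [6] stabilize AM with moving averages.

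Scieur et al. [11, 12] bound the effect of noise on Tikhonov-regularized extrapolation. They note in [12] that, for large noise, their scheme is best tuned to plain averaging. This is related to our case $C=0$, where the weights are uniform. The transition (4) is specific to the penalty $\|X_k\Gamma\|^2$ of [15].

Chen, Jiang and Vuik [3] interpret AM as adaptive momentum through differential equations. Benning and Döring [2] show that gradient-span methods on Gaussian random functions have asymptotically deterministic coefficients in high dimension, over a fixed number of steps. We also exploit concentration of inner products, and obtain explicit coefficients and bounds uniform in time. The filter in Remark 1 is classical [5, 7]. That a gain depending on the current sample can prevent convergence is known from the counterexamples for Adam [9].

## 6 Conclusion

Under dominant high-dimensional noise, undamped SAM is, to leading order, SGD with a schedule determined by its regularization constant and independent of the Hessian. Above the critical value $C=1$, this description holds for exponentially many iterations and yields a gradient floor of order $\sigma/D$, up to logarithms. Our analysis does not cover gradients comparable to the noise, noise levels that vary substantially along the path, or the long-run behaviour of a fixed window when $C\le1$.

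## A Proofs

### A.1 Reduction to SGD

In this subsection we replace $x_k$ by $x_k/(\beta\sigma)$ and $r_k$ by $r_k/\sigma$, so that $\beta=\sigma=1$. Write $y_k=\Delta x_k$. By induction, $y_k\in\operatorname{span}(r_0,\dots,r_k)$.

We compare SAM with a recursive filter run on the same data. Put $\theta_0=1$, $\hat x_0=x_0$ and $\hat r_0=r_0$. With $q_k=1-\theta_k$, define for $k\ge1$
$$P_k=\langle r_{k-1}+Cy_{k-1},\hat r_{k-1}\rangle,\qquad \theta_k=\frac{P_k}{P_k+\|r_k\|^2},$$
$$\hat x_k=q_k\hat x_{k-1}+\theta_kx_k,\qquad \hat r_k=q_k\hat r_{k-1}+\theta_kr_k .$$
These definitions are used as long as $P_k>0$, so $\hat r_k$ is a convex combination of $r_0,\dots,r_k$.

The *defect* of SAM from the filter is $\zeta_{k+1}=x_{k+1}-\hat x_k-\hat r_k$. Thus $\zeta_1=0$, and we set $\zeta_0=0$. Finally, let
$$\pi_{jk}=\prod_{i=j+1}^kq_i,\qquad \gamma_k=\Gamma_k-(\pi_{jk})_{j\in J_k},\qquad s_k=\sum_{0\le j<k-m}\pi_{jk}\Delta r_j,\qquad t_k=\sum_{0\le j<k-m}\pi_{jk}y_j .$$
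The vectors $s_k$ and $t_k$ are the parts of the filter that lie outside the window.

**Lemma 1.** If $k\ge1$ and $P_1,\dots,P_k>0$, then
$$y_k=\theta_kr_k+\zeta_{k+1}-q_k\zeta_k,\tag{7}$$
$$\zeta_{k+1}=s_k+t_k-(X_k+R_k)\gamma_k,\tag{8}$$
$$Z_k\gamma_k=-Cq_kX_k^{\mathrm T}\zeta_k+\psi_k,\qquad \psi_k:=\phi_k+R_k^{\mathrm T}s_k+CX_k^{\mathrm T}t_k.\tag{9}$$
Here $\phi_k$ has the entries, for $j\in J_k$,
$$\begin{aligned}\phi_{jk}={}&\pi_{j+1,k}\big(q_{j+1}\langle r_{j+1},\hat r_j\rangle-\theta_{j+1}\langle r_j,r_{j+1}\rangle\big)\\&+\sum_{i=j+2}^k\theta_i\pi_{ik}\langle\Delta r_j,r_i\rangle-C\sum_{i=j+1}^{k-1}\theta_i\pi_{ik}\langle y_j,r_i\rangle .\end{aligned}\tag{10}$$

*Proof.* We have $x_k-\hat x_k=q_k(x_k-\hat x_{k-1})=q_k(\hat r_{k-1}+\zeta_k)$. Substituting this into $y_k=\hat x_k-x_k+\hat r_k+\zeta_{k+1}$ gives (7).

By induction, $\hat r_k=r_k-\sum_{j<k}\pi_{jk}\Delta r_j$ and $\hat x_k=x_k-\sum_{j<k}\pi_{jk}y_j$. With $\hat\Gamma=(\pi_{jk})_{j\in J_k}$, this reads
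$$r_k-R_k\hat\Gamma=\hat r_k+s_k,\qquad x_k-X_k\hat\Gamma=\hat x_k+t_k .$$
The SAM update now gives (8). The normal equations $Z_k\Gamma_k=R_k^{\mathrm T}r_k$ give
$$Z_k\gamma_k=R_k^{\mathrm T}(\hat r_k+s_k)-CX_k^{\mathrm T}(q_k\hat r_{k-1}+q_k\zeta_k-t_k).$$
This is (9) with $\phi_{jk}=\langle\Delta r_j,\hat r_k\rangle-C\langle y_j,q_k\hat r_{k-1}\rangle$.

To obtain (10), insert
$$\hat r_k=\pi_{j+1,k}\hat r_{j+1}+\sum_{i=j+2}^k\theta_i\pi_{ik}r_i,\qquad q_k\hat r_{k-1}=\pi_{jk}\hat r_j+\sum_{i=j+1}^{k-1}\theta_i\pi_{ik}r_i .$$
The result is the right side of (10) plus $\pi_{j+1,k}\big(\theta_{j+1}\|r_{j+1}\|^2-q_{j+1}P_{j+1}\big)$. This extra term vanishes by the definition of $\theta_{j+1}$. ∎

**Lemma 2.** The sequence $\eta_k$ decreases, satisfies $C(1-\eta_k)\le1$, and obeys (4). There is $c_0=c_0(C)>0$ such that
$$|F(t)-F(\eta_k)|\le(1-\eta_k^2/8)\,|t-\eta_k|$$
whenever $t\in[0,1]$ and $|t-\eta_k|\le c_0\eta_k^2$.

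*Proof.* The map $F$ is increasing, and
$$F(t)-t=\frac{t^2(C-1-Ct)}{1+t+Ct^2}.$$
Hence $\eta_k$ decreases to $1-1/C$ if $C>1$, and to $0$ otherwise. In both cases $C(1-\eta_k)\le1$. The reciprocals $u_k=1/\eta_k$ satisfy
$$u_{k+1}=u_k+1-C+\frac{C^2}{u_k+C}.$$
For $C<1$ the increments tend to $1-C$. For $C=1$ we get $(u_{k+1}+1)^2-(u_k+1)^2\to2$. This proves (4).

Put $z=\max(1,C)\eta_k$. The inequality $C(1-\eta_k)\le1$ gives $\eta_k+C\eta_k^2\ge z$. Therefore
$$F'(\eta_k)=\frac{1+2C\eta_k}{(1+\eta_k+C\eta_k^2)^2}\le\frac{1+2z}{(1+z)^2}=1-\frac{z^2}{(1+z)^2}\le1-\frac{\eta_k^2}4 .$$
The last claim follows because $F'\ge0$ and $F''$ is bounded on $[0,1]$. ∎

The next lemma is the source of stability. It rests on an exact factorization that remains valid on a truncated window. Write $\|v\|_Z^2=v^{\mathrm T}Z_kv$, and recall that $\eta=\eta_N$.

**Lemma 3.** Let $1\le k<N$. Suppose that $|\langle r_i,r_j\rangle-\mathbf 1_{i=j}|\le\rho$ for $i,j\in J_k\cup\{k\}$, and that $\|y_j-\eta_jr_j\|\le\kappa$ for $j\in J_k$. If
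$$\nu:=2m\rho+\sqrt{(1+C)m}\,\kappa/\eta\le\eta/10,$$
then for every $v\in\mathbb R^{J_k}$,
$$\|v\|\le\frac2\eta\|v\|_Z,\qquad \|(X_k+R_k)v\|\le\Big(1+\frac\eta4\Big)\sqrt{1-\eta}\;\|v\|_Z .$$

*Proof.* Extend $v$ by zero outside $J_k$, and put $w_j=v_{j-1}-(1-\eta_j)v_j$. Then $w$ is supported on $J_k\cup\{k\}$, and $w_0=0$. Recursion (3) says that
$$\frac1{1-\eta_{j+1}}+(1-\eta_j)=2+C\eta_j^2 .$$
Comparing the coefficients of $v_j^2$ and $v_{j-1}v_j$, we obtain
$$Q:=\sum_{j\ge0}(v_{j-1}-v_j)^2+C\sum_{j\ge0}\eta_j^2v_j^2=\sum_{j\ge1}\frac{w_j^2}{1-\eta_j}.$$
Since $\eta_j\ge\eta$ for $j\le k$, this identity and the triangle inequality give
$$\eta\|v\|\le\|w\|\le\sqrt{(1-\eta)Q}.$$

The matrix $B=[r_j]_{j\in J_k\cup\{k\}}$ has all singular values within $2m\rho$ of $1$. The matrix $E=[y_j-\eta_jr_j]_{j\in J_k}$ has norm at most $\sqrt m\,\kappa$. Hence
$$\|(X_k+R_k)v\|=\|Bw+Ev\|\le(1+\nu)\|w\|,$$
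$$\|v\|_Z=\big\|(R_kv,\sqrt C\,X_kv)\big\|\ge(1-2m\rho)\sqrt Q-\sqrt{Cm}\,\kappa\|v\|\ge(1-\nu)\sqrt Q .$$
Both claims follow, since $(1+\nu)/(1-\nu)\le1+\eta/4$. ∎

**Proof of Theorem 1.** We have $\zeta_1=0$ and $P_1=(1+C)\|r_0\|^2>0$. Suppose that $\zeta_k=0$ and $P_1,\dots,P_k>0$. Orthogonality makes every term of (10) vanish, and $s_k=t_k=0$. The matrix $Z_k$ is invertible because $R_k$ has full column rank.

Equations (9), (8) and (7) now give, in turn, $\gamma_k=0$, $\zeta_{k+1}=0$ and $y_k=\theta_kr_k$. Consequently $P_{k+1}=\theta_k(1+C\theta_k)\|r_k\|^2>0$, which completes the induction. For equal lengths this recursion is (3), and Lemma 2 gives the rest. ∎

**Proof of Theorem 2.** We assume $c\le1/80$. The constants $K$ below do not depend on $c$. By definition,
$$\rho_j\le e^{h(k-j)}\rho_k,\qquad \omega_j\le e^{h(k-j)}\omega_k\qquad(j\le k),\tag{11}$$
and $e^{hm}\le2$. For $v\in\operatorname{span}(r_0,\dots,r_k)$, define the norm
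$$|v|_k=\min\Big\{\sum_{j\le k}e^{h(k-j)}|a_j|:\ v=\sum_{j\le k}a_jr_j\Big\}.$$
If $v\in\operatorname{span}(r_0,\dots,r_j)$ and $j<k$, then
$$\|v\|\le2|v|_j,\qquad |v|_k\le e^{h(k-j)}|v|_j,\qquad |\langle v,r_k\rangle|\le\omega_k|v|_j .$$

Let $\kappa_0=\min\{c_0,1/(20\sqrt{1+C})\}$. We prove the following statement by induction on $k<N$.

> $(\mathrm I_k)$: For $j<k$, we have $|y_j|_j\le2$ and $\|y_j-\eta_jr_j\|\le\kappa_0\eta^2/\sqrt m$. For $1\le j\le k$, we have $P_j>0$ and $|\theta_j-\eta_j|\le\kappa_0\eta^2$.

The statement $(\mathrm I_0)$ is empty. Assume $(\mathrm I_k)$. It implies $(\mathrm I_j)$ for $j\le k$, so each estimate below also holds at earlier indices. It gives $q_j\le1-\eta/2$ for $j\le k$. It also allows us to apply Lemma 3 with $\rho=2\rho_k$ and $\kappa=\kappa_0\eta^2/\sqrt m$. For $k=0$ we have $y_0=\theta_0r_0$, and Steps 1 and 2 are not needed.

*Step 1: the forcing term.* The vectors $s_k,t_k$ vanish if $k\le m$. Otherwise,
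$$|s_k|_k+|t_k|_k\le4\sum_{n>m}e^{-n\eta/2+hn}\le K\iota/\eta .$$
Since $\sum_i\theta_i\pi_{ik}\le1$, equations (10) and (11) give $|\phi_{jk}|\le K\omega_k$. The columns of $X_k$ and $R_k$ have length at most $4$. Hence $\|\psi_k\|\le K\sqrt m\,\omega_k/\eta$.

*Step 2: the defect contracts.* Take the inner product of (9) with $\gamma_k$. Using $\sqrt C\|X_k\gamma_k\|\le\|\gamma_k\|_Z$ and Lemma 3, we get
$$\|\gamma_k\|_Z\le\sqrt C\,q_k\|\zeta_k\|+K\sqrt m\,\omega_k/\eta^2.\tag{12}$$
By (8) and Lemma 3,
$$\|\zeta_{k+1}\|\le\Big(1+\frac\eta4\Big)\sqrt{C(1-\eta)}\;q_k\|\zeta_k\|+\frac{K\sqrt m\,\omega_k}{\eta^2}\le\Big(1-\frac\eta4\Big)\|\zeta_k\|+\frac{K\sqrt m\,\omega_k}{\eta^2}.$$
The last step uses $C(1-\eta)\le1$. Unrolling from $\zeta_1=0$ and using (11) yields
$$\|\zeta_k\|+\|\zeta_{k+1}\|\le K\sqrt m\,\omega_k/\eta^3 .$$
Returning to (12), we find
$$\|\gamma_k\|_1\le\frac{2\sqrt m}{\eta}\|\gamma_k\|_Z\le\frac{Km\,\omega_k}{\eta^4}.$$
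Every column of $X_k+R_k$ has $|\cdot|_k$-norm at most $8$, so (8) gives $|\zeta_{k+1}|_k\le Km\omega_k/\eta^4$. Together with (7), this proves
$$\|y_k-\theta_kr_k\|\le\frac{K\sqrt m\,\omega_k}{\eta^3},\qquad |y_k-\theta_kr_k|_k\le\frac{Km\,\omega_k}{\eta^4}.\tag{13}$$

*Step 3: the gain follows the schedule.* Suppose $k+1<N$. We have
$$P_{k+1}=(1+C\theta_k)\langle r_k,\hat r_k\rangle+C\langle y_k-\theta_kr_k,\hat r_k\rangle,\qquad |\langle r_k,\hat r_k\rangle-\theta_k|\le\rho_k .$$
By (13),
$$|P_{k+1}-\theta_k-C\theta_k^2|\le K\sqrt m\,\rho_k/\eta^3\le Kc\eta^4 .$$
Since $\theta_k\ge\eta/2$, it follows that $P_{k+1}>0$ for small $c$. The map $(P,s)\mapsto P/(P+s)$ is Lipschitz on $P\ge0$, $s\ge1/2$. Lemma 2 therefore gives
$$|\theta_{k+1}-\eta_{k+1}|\le\Big(1-\frac{\eta^2}8\Big)|\theta_k-\eta_k|+\frac{K\sqrt m\,\rho_{k+1}}{\eta^3}.$$
Unrolling from $\theta_0=\eta_0$, with (11) and $h\le\eta^2/32$, we obtain
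$$|\theta_j-\eta_j|\le K\sqrt m\,\rho_j/\eta^5\le Kc\,\eta^2/\sqrt m\qquad(j\le k+1).\tag{14}$$

*Step 4: conclusion.* By (13) and (14), $|y_k|_k\le1+Kc$ and $\|y_k-\eta_kr_k\|\le Kc\eta^2/\sqrt m$. Thus $(\mathrm I_{k+1})$ holds once $c$ is small in terms of $C$. The bounds stated in the theorem are (13) and (14), and $P_k$ depends only on $r_0,\dots,r_{k-1}$.

For (2), let $v=Z_k^{-1}R_k^{\mathrm T}u$. Then $\|v\|_Z^2=\langle R_kv,u\rangle\le\|v\|_Z\|u\|$. Lemma 3 gives
$$\|(X_k+R_k)v\|\le(1+\eta/4)(1-\eta/2)\|u\|\le(1-\eta/4)\|u\|.$$
Hence $u^{\mathrm T}H_ku\ge\eta\|u\|^2/4$. ∎

### A.2 Nonconvex stochastic optimization

We return to the original units. Write $g_k=\nabla f(x_k)$ and $\ell_k=\|g_k\|+\tau\lambda$.

**Lemma 4.** Let Assumptions 1 and 2 hold with $G+\tau\lambda\le\sigma$. With probability at least $1-p$, for all $j\le k<N$,
$$\|r_k\|\le2\sigma,\qquad |\langle r_j,r_k\rangle-\sigma^2\mathbf 1_{j=k}|\le3\sigma\ell_k,\qquad |\langle g_k,r_k\rangle|\le\|g_k\|\ell_k,$$
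and
$$\sum_{k<N}\eta_k\langle g_k,\epsilon_k\rangle\le\frac14\sum_{k<N}\eta_k\|g_k\|^2+\tau^2\lambda^2.\tag{15}$$

*Proof.* Consider the inequalities
$$|\|\epsilon_k\|-\sigma|\le\tau\lambda,\qquad |\langle g_k,\epsilon_k\rangle|\le\tau\lambda\|g_k\|,\qquad |\langle r_j,\epsilon_k\rangle|\le\tau\lambda\|r_j\|\quad(j<k).$$
There are at most $3N^2$ of them, and each fails with probability at most $2e^{-\lambda^2/2}=p/(4N^2)$. Together they give $|\|r_k\|-\sigma|\le\ell_k\le\sigma$ and the first three claims.

Put $u_k=\eta_kg_k/(2\tau^2)$. The random variable $\exp\sum_{k<N}\big(\langle u_k,\epsilon_k\rangle-\tau^2\|u_k\|^2/2\big)$ has mean at most $1$. By Markov's inequality and $\eta_k\le1$, inequality (15) fails with probability at most $e^{-\lambda^2/2}\le p/8$. ∎

**Proof of Theorem 3.** Since $\eta\ge\eta_\infty$, powers of $\eta$ can be absorbed into $K$, and $1/h\le Km$. We work on the event of Lemma 4. There $\rho_k\le3(G/\sigma+\varepsilon)$, so (5) allows us to apply Theorem 2. Moving $\theta_k-\eta_k$ into the remainder, we write
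$$\Delta x_k=\beta\eta_kr_k+\beta\sum_{j\le k}\tilde a_{kj}r_j,\qquad A_k:=\sum_{j\le k}e^{h(k-j)}|\tilde a_{kj}|\le Km\rho_k\le\frac{Kc}m .$$
For small $c$ this gives $\|\Delta x_k\|\le4\beta\sigma$, and hence $\|g_k-g_j\|\le4L\beta\sigma(k-j)$. Combining this with Lemma 4 yields
$$\rho_k\le3\|g_k\|/\sigma+3\varepsilon+KmL\beta\tag{16}$$
and
$$|\langle g_k,r_j\rangle|\le\|g_j\|\ell_j+2\sigma\|g_k-g_j\|\le\|g_k\|\ell_k+16L\beta\sigma^2(k-j).$$
Since $k-j\le e^{h(k-j)}/h$, we obtain
$$\Big|\sum_j\tilde a_{kj}\langle g_k,r_j\rangle\Big|\le A_k\|g_k\|^2+A_k\tau\lambda\|g_k\|+KmA_kL\beta\sigma^2 .$$
The first term is at most $Kc\|g_k\|^2$, and the third is at most $KL\beta\sigma^2$. For the second, use $A_k\le Km\rho_k$, inequality (16), and $m^2\tau\lambda\le c\sigma$. This gives
$$A_k\tau\lambda\|g_k\|\le Kc\|g_k\|^2+Km\varepsilon\tau\lambda\|g_k\|+KL\beta\sigma^2 .$$
For small $c$, Young's inequality now shows that
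$$\Big|\sum_j\tilde a_{kj}\langle g_k,r_j\rangle\Big|\le\frac{\eta_\infty}4\|g_k\|^2+K(m\varepsilon\tau\lambda)^2+KL\beta\sigma^2 .$$

By smoothness,
$$\frac{f(x_{k+1})-f(x_k)}\beta\le-\frac34\eta_k\|g_k\|^2+\eta_k\langle g_k,\epsilon_k\rangle+K(m\varepsilon\tau\lambda)^2+KL\beta\sigma^2 .$$
Summing over $k<N$ and applying (15), we get
$$\frac{\eta_\infty}2\sum_{k<N}\|g_k\|^2\le\frac{\Delta_f}\beta+\tau^2\lambda^2+KN\big((m\varepsilon\tau\lambda)^2+L\beta\sigma^2\big).$$
The theorem follows from $\tau^2=\sigma^2/D$. ∎

**Proof of Theorem 4.** Dividing $f$ and the residuals by $\sigma$, and multiplying $\beta$ by $\sigma$, leaves the iterates unchanged. We may thus assume $\sigma=1$ and $\tau=D^{-1/2}$. The hypotheses give $\iota\le\tau^2$ and $m\tau\le c$. In particular, we may assume $\tau\le1/8$.

*The instance.* Let $n=\lceil2D^2\log(4N^2)\rceil$, $d=n+1$ and $G=b\tau^2$. Let $f(x)=\varphi(x^{(1)})$ depend only on the first coordinate, where
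$$\varphi(0)=0,\qquad \varphi'(t)=\max\{-G,\min\{G,Lt\}\}.$$
Start at $x_0^{(1)}=-G/L-3\beta/b$. Then $\Delta_f\le G^2/L+3\beta\tau^2$.

Take independent uniform signs $\chi_k$ and independent uniform vectors $z_k\in\{\pm n^{-1/2}\}^n$. Set
$$\epsilon_k=\big(\tau\chi_k,\ \sqrt{1+2\tau\chi_k}\;z_k\big).$$
Then $\|\epsilon_k\|=1+\tau\chi_k$. Conditioning on $\chi_k$ shows that, for $u=(u_1,u')$,
$$\mathbb E\,e^{\langle u,\epsilon_k\rangle}\le\exp\big(\tau^2u_1^2/2+\|u'\|^2/n\big).$$
Since $n\ge2D$, Assumption 2 holds.

*The drift.* By Hoeffding's inequality, with probability at least $3/4$ we have $|\langle z_i,z_j\rangle|\le\tau^2$ for all $i<j<N$. Work on this event. Since $|r_k^{(1)}|\le2\tau$, we have
$$\|r_k\|^2=1+2\tau\chi_k+O(\tau^2),\qquad \omega_k\le7\tau^2,\qquad \rho_k\le3\tau .$$
Theorem 2 therefore applies, and it gives (2).

For $k\ge1$, let $\vartheta_k=P_k/(P_k+1)$. On the whole probability space, set $\vartheta_k=0$ whenever $P_1,\dots,P_k$ are not all defined and positive. Then $\vartheta_k\in[0,1]$ is determined by $r_0,\dots,r_{k-1}$. Taylor's formula gives, uniformly in $P_k>0$,
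$$\theta_k=\vartheta_k-2\tau\chi_k\,\vartheta_k(1-\vartheta_k)+O(\tau^2).$$
By Theorem 2, $|\vartheta_k-\eta_k|\le Km\tau$ and $\sum_j|a_{kj}|\le Km\tau^2$. Also, $\eta_k(1-\eta_k)\ge\eta_\infty(1-\eta_1)=b$ for $k\ge1$. Hence, for small $c$,
$$\begin{aligned}\frac{\Delta x_k^{(1)}}\beta&=\theta_k\tau\chi_k-\theta_k\varphi'(x_k^{(1)})+\sum_ja_{kj}r_j^{(1)}\\&\le\tau\vartheta_k\chi_k-2b\tau^2+b\tau^2+Km\tau^3\\&\le\tau\vartheta_k\chi_k-b\tau^2/2 .\end{aligned}$$

*The fluctuations.* Let $S_k=\sum_{j=1}^k(\tau\vartheta_j\chi_j-b\tau^2/2)$. The process $e^{bS_k}$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, with probability at least $3/4$ we have $S_k\le(\log4)/b\le2/b$ for all $k$.

Both events hold with probability at least $1/2$. The first step satisfies $\Delta x_0^{(1)}\le2\beta\tau\le\beta/b$. On both events, therefore,
$$x_k^{(1)}\le x_0^{(1)}+3\beta/b=-G/L\qquad\text{for every }k\le N .$$
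At every such point, $\|\nabla f(x_k)\|=G=b/D$. ∎
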